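# THE GAUSSIAN KERNEL MINIMIZES THE COVERING CONSTANT IN DISTRIBUTION-FREE REGRESSION AND DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Let $k$ be a bounded, integrable, nonnegative function on $\mathbb R^d$ that stays away from zero near the origin. The distribution-free theory of the kernel regression estimate rests on the finiteness of the covering constant

$$\gamma(k)=\sup_{\mu,z}\int\frac{k(z-x)}{\int k(y-x)\mu(dy)}\,\mu(dx),$$

where $\mu$ ranges over all probability measures. We prove that $\gamma(k)\ge(4/3)^{d/2}$ for every such $k$. Equality holds for the centered Gaussian kernels and, up to null sets, for no others.

We then ask how fast $P\{L_1\text{ error}>\varepsilon\}$ can be guaranteed to decay for all distributions, when $|Y|\le1$, $\varepsilon\le1/12$, and the bandwidths satisfy $h_n\to0$, $nh_n^d\to\infty$. For the Gaussian kernel the best exponent is of exact order $n\varepsilon^2(3/4)^{d/2}$. Among regular, almost everywhere continuous kernels, none improves on this by more than an absolute factor, and products of a fixed non-Gaussian univariate kernel are worse by a factor exponential in $d$. The same conclusions hold for two-class discrimination.

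*AMS subject classifications.* Primary 62G08, 62H30; secondary 60F10, 26D15.

*Key words and phrases.* Kernel estimate, covering lemma, optimal kernel, exponential inequality, nonparametric discrimination, Young's inequality.

## 1. Introduction and summary

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a random element of $\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. The estimate of Watson (1964) and Nadaraya (1964), with bandwidth $h=h_n$, and its $L_1$ error are

$$m_n(x)=\frac{\sum_{i=1}^nY_i\,k((X_i-x)/h)}{\sum_{i=1}^nk((X_i-x)/h)},\qquad J_n=\int|m_n-m|\,d\mu, \tag{1}$$

where $0/0=0$.

In this paper a *kernel* is an integrable Borel function $k:\mathbb R^d\to[0,1]$ that is bounded away from zero on a neighborhood of the origin. It is *regular* if $\sum_Q\sup_Qk<\infty$, the sum being over the cubes of the integer grid. Kernels with compact support are regular, and so is $\varphi(x)=e^{-|x|^2/2}$. Put

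$$K_h\mu(x)=\int k((y-x)/h)\,\mu(dy),\qquad A_hf=K_h(f\mu)/K_h\mu .$$

The function $K_h\mu$ is positive on the support of $\mu$. The letters $c$ and $C$ denote positive absolute constants. In particular they do not depend on $d$ or $k$.

Devroye and Wagner (1980) proved that (1), with a compactly supported kernel, is consistent without any assumption on $\mu$. The decisive step is their Lemma 1, which asserts the finiteness of

$$\gamma(k)=\sup_{\mu,z,h}\int\frac{k((z-x)/h)}{K_h\mu(x)}\,\mu(dx). \tag{2}$$

This *covering constant* is the supremum over $\mu$ of the norm of $A_h$ on $L_1(\mu)$, as one sees by adding a small atom at $z$. It therefore measures how much smoothing can magnify an error when nothing is known about the design. It also sets the exponent in the inequalities of Devroye and Krzyżak (1989).

The original covering argument never gives a bound below $2^d$. An exact value was found by Aldaz (2019) for the *window* $k=I_B$, where $B$ is the closed unit ball of a norm. That value is the largest number $\tau$ of points of $B$ whose mutual distances exceed 1. For the Euclidean norm, $\tau$ is a variant of the kissing number.

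Three questions remain. How small can $\gamma(k)$ be? Which kernel is best? Does the answer reflect the behavior of (1), or only a method of proof? The classical theory of optimal kernels (Epanechnikov (1969)) presupposes a smooth density and does not address them. The first two have an exact answer in every dimension.

**THEOREM 1.** *Every kernel satisfies*

$$\gamma(k)\ge G_d:=(4/3)^{d/2}.$$

*Equality holds if $k(x)=a\exp(-x'Mx)$ with $0<a\le1$ and $M$ positive definite. Conversely, if equality holds, then $k$ agrees almost everywhere with such a function.*

The upper bound for the Gaussian comes from a formula that removes $\mu$ from the denominator of the integrand in (2).

**THEOREM 2.** *If $k$ is an even kernel, then*

$$\gamma(k)=\sup_\nu\frac{\left(\int\sqrt k\,d\nu\right)^2}{\iint k(y-x)\,\nu(dx)\nu(dy)}, \tag{3}$$

*where $\nu$ ranges over the nonzero finite measures. In particular, $\gamma(k)=(5/4)^d$ for $k(x)=\exp(-\sum_i|x_i|)$. The infimum of $\gamma$ over compactly supported kernels is $G_d$, and it is not attained.*

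For the third question we need a finite-sample version of (2), again a supremum over probability measures:

$$\gamma_n(k)=\sup_{\mu,z,h}\int\frac{n\,k((z-x)/h)}{1+nK_h\mu(x)}\,\mu(dx)\le\gamma(k).$$

We also put

$$b_n=\int|A_hm-m|\,d\mu+4\int(1+nK_h\mu)^{-1/2}d\mu ,$$

which is the usual sum of a bias term and a variation term.

**THEOREM 3.** *If $|Y|\le1$, then for every kernel, all $n$ and $h$, and $0<\varepsilon\le1$,*

$$P\{J_n>b_n+\varepsilon\}\le2\exp\left(-\frac{n\varepsilon^2}{11\gamma_n(k)}\right). \tag{4}$$

*For the Gaussian kernel, $U(n,d)/5\le\gamma_n(\varphi)\le U(n,d)$, where*

$$U(n,d)=\min_{1\le\theta\le2}\;n^{1-1/\theta}\left(\frac4{\theta(4-\theta)}\right)^{d/(2\theta)}\le\min\{G_d,\sqrt n\}.$$

For the Gaussian kernel the right side of (4) is thus at most $2\exp(-\varepsilon^2\sqrt n/11)$, whatever the dimension. In contrast, the uniform measure on the $\tau$ points above shows that $\gamma_n(I_B)\ge\min\{n,\tau\}/2$.

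Now fix bandwidths with

$$h_n\to0,\qquad nh_n^d\to\infty. \tag{5}$$

The best exponent that is valid for all distributions is

$$\mathcal I(k,\varepsilon)=\inf\ \liminf_{n\to\infty}\ -\frac1n\log P\{J_n>\varepsilon\},$$

where the infimum is over all laws of $(X,Y)$ with $|Y|\le1$.

**THEOREM 4.** *Let $k$ be regular and almost everywhere continuous, let (5) hold, and let $0<\varepsilon\le1/12$.*

(i) *We have*
$$\frac{\varepsilon^2}{11\gamma(k)}\le\mathcal I(k,\varepsilon)\le\frac{C\varepsilon^2}{G_d}.$$
*Hence $\mathcal I(\varphi,\varepsilon)$ is of exact order $\varepsilon^2(3/4)^{d/2}$, and $\mathcal I(k,\varepsilon)\le11C\,\mathcal I(\varphi,\varepsilon)$.*

(ii) *For the window of any norm, $\varepsilon^2/(11\tau)\le\mathcal I(I_B,\varepsilon)\le C\varepsilon^2/\tau$.*

(iii) *Let $k(x)=\prod_ik_1(x_i)$, where $k_1$ is a fixed regular, almost everywhere continuous kernel on $\mathbb R$ that is not almost everywhere a centered Gaussian. Then there is an $a>2/\sqrt3$ such that $\mathcal I(k,\varepsilon)\le C\varepsilon^2a^{-d}$ for all large $d$.*

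The optimality in Theorem 1 is exact, while that in Theorem 4 holds up to an absolute factor. Neither concerns the mean squared error under smoothness assumptions.

Several ingredients are borrowed. Lemma 1 below is a weighted form of a theorem of Leinster and Meckes (2016) on maximum diversity, which has an ancestor in Motzkin and Straus (1965). The lower bound in Theorem 1 uses the sharp Young inequality of Beckner (1975) and Brascamp and Lieb (1976). Arias-de-Reyna, Ball and Villa (1998) used that inequality to produce about $(4/3)^{d/2}$ separated points in the unit ball of any norm, which corresponds to the case of windows. The proof of (4) combines the linearization of Devroye and Krzyżak (1989) with the martingale method of Yurinskii (1976). Repeating one configuration at many scales, as in Lemma 4, is a familiar device in the differentiation of measures. To our knowledge, the value of $\gamma(\varphi)$, its minimality, and the order of $\mathcal I$ are new.

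## 2. Development

Replacing $\mu$ by its image under $x\mapsto(x-z)/h$, we may take $z=0$ and $h=1$ in the definitions of $\gamma$ and $\gamma_n$. The constant $\gamma(k)$ is unchanged by an invertible linear change of variables and by multiplying $k$ by a constant. The integral in (2) is unchanged when $\mu$ is multiplied by a constant. Write $K\mu=K_1\mu$ and

$$\langle\nu,\rho\rangle=\iint k(y-x)\,\nu(dx)\rho(dy).$$

**LEMMA 1.** *If $k$ is an even kernel and $w\ge0$ is a bounded Borel function, then*

$$\sup_\mu\int\frac w{K\mu}\,d\mu=\sup_\nu\frac{\left(\int\sqrt w\,d\nu\right)^2}{\langle\nu,\nu\rangle}, \tag{6}$$

*both suprema being over nonzero finite measures.*

PROOF OF LEMMA 1. The Cauchy–Schwarz inequality gives

$$\left(\int\sqrt w\,d\nu\right)^2\le\langle\nu,\nu\rangle\int\frac w{K\nu}\,d\nu,$$

so the left side of (6) is at least the right side.

For the converse, fix $\mu$ and $a>0$. Put $u=\sqrt w/(a+K\mu)$, $\nu=u\mu$, and

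$$\Phi_a=\int\frac w{a+K\mu}\,d\mu=\int\sqrt w\,d\nu .$$

Since $u(x)u(y)\le(u^2(x)+u^2(y))/2$ and $k$ is even,

$$\langle\nu,\nu\rangle\le\int u^2K\mu\,d\mu\le\Phi_a .$$

If $\Phi_a>0$, it follows that $\Phi_a\le(\int\sqrt w\,d\nu)^2/\langle\nu,\nu\rangle$. Let $a\downarrow0$. ∎

**LEMMA 2.** *Suppose in addition that $k$ is continuous and positive definite, and that $\sqrt w=K\rho$ for a nonzero finite measure $\rho\ge0$. Then both sides of (6) equal $\int\sqrt w\,d\rho$.*

PROOF OF LEMMA 2. The form $\langle\cdot,\cdot\rangle$ is symmetric and positive semidefinite on finite signed measures. Therefore

$$\left(\int\sqrt w\,d\nu\right)^2=\langle\nu,\rho\rangle^2\le\langle\nu,\nu\rangle\langle\rho,\rho\rangle,$$

with equality when $\nu=\rho$. Finally, $\langle\rho,\rho\rangle=\int\sqrt w\,d\rho$. ∎

**COROLLARY.** *For $k=\varphi$ and $0<\theta\le2$,*

$$\sup_\mu\int\frac{\varphi^\theta}{K\mu}\,d\mu=\left(\frac4{\theta(4-\theta)}\right)^{d/2}. \tag{7}$$

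To see this, let $\rho$ be $(2/\theta)^{d/2}$ times the centered normal law whose coordinates are independent with variance $2/\theta-1$. For $\theta=2$ this is the unit mass at the origin. Then $K\rho(x)=e^{-\theta|x|^2/4}=\varphi^{\theta/2}(x)$, and

$$\int\varphi^{\theta/2}d\rho=(2/\theta)^{d/2}(2-\theta/2)^{-d/2},$$

which is the right side of (7).

PROOF OF THEOREM 1. Taking $\theta=1$ in (7) gives $\gamma(\varphi)=G_d$. By invariance, the same value holds for every centered Gaussian kernel.

For the lower bound we use the sharp Young inequality in the following form (Lieb and Loss (2001), Theorem 4.2). If $f_1,f_2,f_3$ are nonnegative, nonzero elements of $L_{3/2}(\mathbb R^d)$, then

$$\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy\le G_d^{-1}\prod_{i=1}^3\|f_i\|_{3/2}. \tag{8}$$

Equality requires that $f_i(x)=a_i\exp(-(x-c_i)'M(x-c_i))$ almost everywhere, with a common positive definite $M$ and with $c_1=c_2+c_3$.

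Let $f(x)=k(-x)$, which belongs to $L_1\cap L_{3/2}$. Take $\mu(dx)=f(x)\,dx$, so that $K\mu=f*f$. By the Cauchy–Schwarz inequality and (8),

$$\gamma(k)\ge\int\frac{f^2}{f*f}\,dx\ge\frac{\left(\int f^{3/2}dx\right)^2}{\int f\,(f*f)\,dx}\ge G_d. \tag{9}$$

If $\gamma(k)=G_d$, then (8) is an equality for $f_1=f_2=f_3=f$. Hence $f$ is almost everywhere a Gaussian function whose center satisfies $c_1=2c_1$, that is, $c_1=0$. ∎

PROOF OF THEOREM 2. Formula (3) is Lemma 1 with $w=k$.

On the line, let $k(x)=e^{-|x|}$ and $\rho=\frac12\delta_0+\frac38e^{-|x|/2}dx$. Since

$$\int e^{-|x-y|}e^{-|y|/2}dy=\tfrac83e^{-|x|/2}-\tfrac43e^{-|x|},$$

we have $K\rho=\sqrt k$ and $\int\sqrt k\,d\rho=5/4$. Lemma 2, applied to the product of $d$ copies of $\rho$, gives the value $(5/4)^d$.

Next let $\varphi_R=\varphi I_{\{|x|\le R\}}$. For a finite measure $\nu$, put $s=\sum_Q\nu(Q)^2$, summing over the integer grid. Then

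$$\iint\varphi(y-x)\,d\nu\,d\nu\ge e^{-d/2}s,\qquad\iint(\varphi-\varphi_R)(y-x)\,d\nu\,d\nu\le\delta_Rs,$$

where $\delta_R=\sum_{j\in\mathbb Z^d}\sup_{j+[-1,1]^d}(\varphi-\varphi_R)$ tends to 0 as $R\to\infty$. By (3), $\gamma(\varphi_R)\le G_d/(1-e^{d/2}\delta_R)$ for large $R$. Theorem 1 shows that the infimum is $G_d$ and that it is not attained. ∎

Formula (3) also recovers the value $\gamma(I_B)=\tau$. It suffices to consider probability measures $\nu$ on $B$. Turán's theorem, applied to a large sample from $\nu$, gives $\langle\nu,\nu\rangle\ge1/\tau$. The uniform law on $\tau$ separated points gives equality.

PROOF OF THEOREM 3. Put $D(x)=1+nK_h\mu(x)$, and let $\|\cdot\|$ be the norm of $L_1(\mu)$. Define

$$\zeta_i(x)=\frac{k((X_i-x)/h)}{D(x)},\qquad Z=\Big\|\sum_iY_i\zeta_i-m\Big\|,\qquad Z'=\Big\|\sum_i\zeta_i-1\Big\|.$$

We have $\sum_iY_i\zeta_i=m_n\sum_i\zeta_i$ and $|m_n|\le1$. Therefore $J_n\le Z+Z'$.

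At each $x$ in the support of $\mu$, the mean of $\sum_iY_i\zeta_i(x)$ is within $1/D(x)$ of $A_hm(x)$. Its variance is at most $nK_h\mu(x)/D^2(x)\le1/D(x)$. The same holds with every $Y_i$ replaced by 1. Hence $EZ+EZ'\le b_n$.

Write $\gamma_n=\gamma_n(k)$. By definition $\|\zeta_i\|\le\gamma_n/n$, and by Fubini's theorem $E\|\zeta_i\|\le1/n$. Thus

$$E\|\zeta_i\|^2\le\gamma_n/n^2 .$$

Let $Z_i$ be $Z$ with the $i$th summand omitted, and let $\mathcal F_i$ be generated by the first $i$ observations. Put $\eta_i=E\{Z-Z_i\mid\mathcal F_i\}$, so that $|\eta_i|\le\|\zeta_i\|$. Because $Z_i$ does not involve the $i$th observation, the martingale differences of $Z-EZ$ are $\eta_i-E\{\eta_i\mid\mathcal F_{i-1}\}$. They are bounded by $2\gamma_n/n$, and their conditional variances add up to at most $\gamma_n/n$. Bernstein's inequality for martingales (Freedman (1975)) yields

$$P\{Z-EZ>t\}\le\exp\left(-\frac{nt^2}{2\gamma_n(1+2t/3)}\right).$$

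The same bound holds for $Z'$. Taking $t=\varepsilon/2$ proves (4).

Now let $k=\varphi$, and abbreviate the right side of (7) by $g(\theta)$. The measure $\sigma=n\mu/(1+nK\mu)$ has mass at most $n$, and $\int\varphi^\theta d\sigma\le g(\theta)$ by (7). For $1\le\theta\le2$, Hölder's inequality gives

$$\int\varphi\,d\sigma\le n^{1-1/\theta}g(\theta)^{1/\theta}.$$

So $\gamma_n(\varphi)\le U(n,d)$. The choices $\theta=1$ and $\theta=2$ show that $U(n,d)\le\min\{G_d,\sqrt n\}$.

It remains to bound $\gamma_n(\varphi)$ from below. If $d\le3$, then $\mu=\delta_0$ gives $\gamma_n(\varphi)\ge1/2\ge G_d/5$. Let $d\ge4$. For $\theta\in[1,2]$ put

$$v_0=1-\theta/2,\qquad t=\frac{(d-3)v_0}{1-v_0^2},\qquad N(\theta)=e^{t\theta/2}g(\theta).$$

Let $\mu$ be uniform on the sphere of radius $\sqrt t$ about the origin. On this sphere,

$$K\mu=c_d\int_{-1}^1e^{\psi(v)}dv,\qquad\psi(v)=\frac{d-3}2\log(1-v^2)-t(1-v),$$

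where $c_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\le\sqrt{d/2\pi}$. We have $\psi'(v_0)=0$ and $\psi''\le-(d-3)$. Also $1-v_0^2=\theta(4-\theta)/4\ge3/4$. It follows that

$$K\mu\le\sqrt{\frac d{d-3}}\;e^{\psi(v_0)}\le\frac4{N(\theta)},\qquad\text{so}\qquad\gamma_n(\varphi)\ge\frac{e^{-t/2}}{1/n+4/N(\theta)}.$$

The function $N$ is continuous and $N(2)=1$. If $N(1)\ge n$, choose $\theta$ with $N(\theta)=n$. The lower bound is then

$$ne^{-t/2}/5=n^{1-1/\theta}g(\theta)^{1/\theta}/5\ge U(n,d)/5 .$$

If $N(1)<n$, take $\theta=1$. The lower bound is then at least $e^{-t/2}N(1)/5=G_d/5\ge U(n,d)/5$. ∎

For Theorem 4 we need designs in which a rarely visited site controls the estimate on much of the space. The relevant quantity is

$$\lambda(k)=\sup\frac t{\langle\nu,\nu\rangle}.$$

The supremum is over all $t>0$ and all absolutely continuous probability measures $\nu$ such that $k(-x)\ge t$ for $\nu$-almost every $x$. Jensen's inequality shows that $\lambda(k)\le\gamma(k)$.

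**LEMMA 3.**

(i) *Every kernel satisfies $\lambda(k)\ge cG_d$.*

(ii) *For the window of a norm, $\lambda(I_B)\ge\tau$.*

(iii) *For the product kernels of Theorem 4(iii), there is an $a>2/\sqrt3$ such that $\lambda(k)\ge a^d$ for all large $d$.*

PROOF OF LEMMA 3. (i) Let $S_t=\{x:k(-x)\ge t\}$ and $W=\sup_tt\,\mathrm{vol}(S_t)^{2/3}$. Then $0<W<\infty$. Choose $t$ with $t\,\mathrm{vol}(S_t)^{2/3}\ge W/2$. After a dilation we may assume that $S_t$ has the volume $\omega$ of the Euclidean unit ball. The symmetric decreasing rearrangement $k^*$ of $k$ then satisfies

$$k^*(x)\le W(\omega|x|^d)^{-2/3}\le2t|x|^{-2d/3}.$$

Let $\nu$ be uniform on $S_t$. Riesz's inequality (Lieb and Loss (2001), Theorem 3.7) states that the left side of (8) does not decrease when all three functions are replaced by their rearrangements. Hence

$$\langle\nu,\nu\rangle\le2t\,E|V-V'|^{-2d/3},$$

where $V$ and $V'$ are independent and uniform on the Euclidean unit ball.

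Let $V_1$ be the first coordinate of $V$. The density of $V-V'$ at $x$ is $P\{2|V_1|>|x|\}/\omega$. In polar coordinates,

$$E|V-V'|^{-2d/3}=3E(2|V_1|)^{d/3}=\frac{3\cdot2^{d/3}\,\Gamma(d/6+1/2)\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma(2d/3+1)}.$$

By Stirling's formula, this is asymptotic to $3\sqrt{3/2}\,(3/4)^{d/2}$. It is therefore at most $C/G_d$ for all $d$.

(ii) Contract the $\tau$ points slightly, so that they lie in the interior of $B$ and are still more than 1 apart. Spread mass $1/\tau$ over a very small ball around each of them. We may take $t=1$, and $\langle\nu,\nu\rangle=1/\tau$.

(iii) Put $f(x)=k(-x)$. The third member of (9) equals $R^d$, where $R$ is the corresponding ratio for $k_1$. By the equality case of (8), $R>2/\sqrt3$.

Under the probability density proportional to $f^{3/2}$, the function $\log f$ is a sum of $d$ independent, identically distributed variables. They are integrable because $k_1^{3/2}|\log k_1|\le Ck_1$. Call their mean $-H$. For fixed $\delta>0$ and large $d$, the set

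$$S=\{|\log f+dH|\le d\delta\}$$

has probability at least $1/2$.

Let $F=\int_Sf\,dx$, let $\nu$ have density $fI_S/F$, and let $t=e^{-d(H+\delta)}$. Then

$$\tfrac12\int f^{3/2}dx\le e^{-d(H-\delta)/2}F,\qquad\langle\nu,\nu\rangle\le F^{-2}\int f\,(f*f)\,dx .$$

Consequently $\lambda(k)\ge e^{-2d\delta}R^d/4$. Choose $\delta$ and $a$ with $2/\sqrt3<a<e^{-2\delta}R$. ∎

**LEMMA 4.** *Let $k$ be a regular, almost everywhere continuous kernel. Let $h_n\to0$ and $0<\theta\le1/2$. There is a law of $(X,Y)$, with $Y=\pm1$ and $m\equiv\theta$, under which the events*

$$\mathcal E_n=\big\{\mu\{x:m_n(x)<0\}\ge1/5\big\}$$

*satisfy*

$$\limsup_{n\to\infty}\frac1n\log P(\mathcal E_n)\ge-\frac{144\,\theta^2}{\lambda(k)}.$$

PROOF OF LEMMA 4. Write $\lambda=\lambda(k)$. It is finite, because $\gamma(k)<\infty$ for regular kernels (see (12) below).

We use the standard change-of-measure inequality. If $Q$ is another law for one observation, with Kullback–Leibler divergence $\kappa$ from $P$, then for independent samples

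$$Q(\mathcal E_n)\log\big(1/P(\mathcal E_n)\big)\le n\kappa+\log2. \tag{10}$$

Changing the mean of a $\pm1$ variable from $\theta$ to $-\theta$ has divergence $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$.

If $\lambda<48$, take $X\equiv0$ and let $Y$ have mean $-\theta$ under $Q$. Then $Q(\mathcal E_n)\to1$, and (10) gives the assertion. Assume from now on that $\lambda\ge48$, and put $p=24/\lambda\le1/2$.

*A finite configuration.* Choose $\nu$ and $t$ as in the definition of $\lambda$, with $\langle\nu,\nu\rangle<2t/\lambda$. Choose an integer $N>\lambda/t$ and draw $u_1,\dots,u_N$ independently from $\nu$. Almost surely:

- the points are distinct and nonzero;
- $k(-u_i)\ge t$ for every $i$;
- $k$ is continuous at every $-u_i$, and at every $u_l-u_i$ with $l\ne i$.

Fix such a realization for which $N^{-2}\sum_{l\ne i}k(u_l-u_i)<2t/\lambda$. Let $\Delta$ be the least distance between two of the points $0,u_1,\dots,u_N$. By continuity there is a $\delta\in(0,\Delta/2]$ such that $k(v-u_i)\ge t/2$ whenever $|v|\le\delta$, and such that the numbers

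$$e_i=\frac1N\sum_{l=1}^N\ \sup_{|v|\le\delta}k(u_l-u_i+v)$$

have average at most $3t/\lambda$. Here the terms with $l=i$ contribute at most $1/N<t/\lambda$. Call $u_i$ *good* if $e_i\le6t/\lambda=pt/4$. At least half of the points are good.

*The distribution.* Let $T_1,T_2,\dots$ be independent digits. Each equals $0$ with probability $p$, and equals each $u_i$ with probability $(1-p)/N$. Let $q$ be the smaller of these two probabilities.

We have $h_n\to0$, and regularity implies that $k$ vanishes at infinity. So we can choose $n_1<n_2<\cdots$ such that $r_j=h_{n_j}$ decreases and

(a) $\max_i|u_i|\sum_{l>j}r_l\le\delta r_j/2$ for every $j$;

(b) $k(v)\le q^{j-1}pt/8$ whenever $j\ge2$ and $|v|\ge\Delta r_{j-1}/(2r_j)$;

(c) $n_jq^{2j}\to\infty$.

Put $X=\sum_jr_jT_j$, and let $Y=\pm1$ be independent of $X$ with mean $\theta$. By (a), two values of $X$ whose digits first differ in place $l$ are at least $\Delta r_l/2$ apart. In particular, $X$ determines its digits.

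*The change of measure.* Fix $j$ and let $n=n_j$. Under $Q$, keep the law of $X$, and let the conditional mean of $Y$ be $-\theta$ if $T_j=0$ and $\theta$ otherwise. Then $\kappa\le3p\theta^2=72\theta^2/\lambda$.

Let $x$ be a value of $X$ whose $j$th digit is good, and let $s\ge q^{j-1}$ be the probability of its first $j-1$ digits. Split the values of $X$ into three classes: those that share these $j-1$ digits and have $T_j=0$, those that share them and have $T_j\neq0$, and all others. Using (a) for the first two classes and (b) for the third, we obtain

$$E_Q\{Yk((X-x)/r_j)\}\le\theta\left(-\frac{spt}2+\frac{spt}4+\frac{spt}8\right)=-\frac{\theta spt}8. \tag{11}$$

The numerator of $m_n(x)$ is a sum of $n$ independent terms bounded by 1. By (11), (c) and Chebyshev's inequality, $Q\{m_n(x)\ge0\}\to0$ as $j\to\infty$, uniformly over these $x$.

Such points $x$ have $\mu$-measure at least $(1-p)/2\ge1/4$. Fubini's theorem and Markov's inequality therefore give $Q(\mathcal E_{n_j})\to1$. Now apply (10). ∎

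PROOF OF THEOREM 4. We first check that $b_n\to0$, by the argument of Devroye and Wagner (1980) and Devroye and Krzyżak (1989). Choose $\beta>0$ and a grid of cubes $Q$ so small that $k(y-x)\ge\beta$ whenever $x,y$ lie in the same cube. On the set $z-hQ$ we have $K_h\mu\ge\beta\mu(z-hQ)$. Hence, for all $\mu$, $z$, $h$ and $R\ge0$,

$$\int_{|z-x|\ge Rh}\frac{k((z-x)/h)}{K_h\mu(x)}\,\mu(dx)\le\frac1\beta\sum_Q\ \sup_{v\in Q,\,|v|\ge R}k(v). \tag{12}$$

By regularity the right side is finite, and it tends to 0 as $R\to\infty$. It follows that $\gamma(k)<\infty$. It also follows that $A_hg\to g$ in $L_1(\mu)$ as $h\to0$, for every continuous $g$ with compact support. Such functions are dense and $A_h$ has norm at most $\gamma(k)$, so $A_hm\to m$ in $L_1(\mu)$.

Lemma 3 of Devroye and Wagner (1980) states that $nK_{h_n}\mu(X)\to\infty$ in probability when $nh_n^d\to\infty$ and $k$ is bounded away from zero near the origin. This disposes of the second term of $b_n$.

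Applying (4) with $\varepsilon-b_n$ in place of $\varepsilon$ now gives $\mathcal I(k,\varepsilon)\ge\varepsilon^2/(11\gamma(k))$.

In the other direction, use Lemma 4 with $\theta=6\varepsilon$. On $\mathcal E_n$ we have $J_n\ge\theta/5>\varepsilon$. Therefore

$$\mathcal I(k,\varepsilon)\le C\varepsilon^2/\lambda(k).$$

The three assertions follow from the three parts of Lemma 3, together with $\gamma(\varphi)=G_d$ and $\gamma(I_B)=\tau$. ∎

## 3. The best exponent in discrimination

Suppose that $Y$ takes the values $\pm1$. The kernel rule $g_n(x)$ decides according to the sign of $\sum_iY_ik((X_i-x)/h_n)$, with ties broken in any measurable way. Let $L_n$ be its probability of error given the data, and let $L^*$ be the Bayes probability of error. Wherever $g_n(x)$ disagrees with the sign of $m(x)$, we have $|m_n(x)-m(x)|\ge|m(x)|$. Hence

$$L_n-L^*=\int|m|\,I_{\{g_nm<0\}}\,d\mu\le J_n. \tag{13}$$

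Define $\mathcal I^*(k,\varepsilon)$ as $\mathcal I(k,\varepsilon)$ was defined, with $L_n-L^*$ in place of $J_n$ and with the infimum taken over all laws for which $Y=\pm1$.

**THEOREM 5.** *Inequality (4) holds with $L_n-L^*$ in place of $J_n$. Under the hypotheses of Theorem 4, assertions (i)–(iii) hold with $\mathcal I^*$ in place of $\mathcal I$.*

PROOF OF THEOREM 5. The first statement and the lower bounds on $\mathcal I^*$ follow from (13). For the upper bounds, take the law of Lemma 4 with $\theta=6\varepsilon$. On $\mathcal E_n$,

$$L_n-L^*\ge\theta\,\mu\{m_n<0\}\ge\theta/5>\varepsilon .$$

Thus $\mathcal I^*(k,\varepsilon)\le C\varepsilon^2/\lambda(k)$, and Lemma 3 applies. ∎

The standard distribution-free inequality for the kernel rule has an exponent of order $\varepsilon^2/\rho^2$, where $\rho$ is a constant valid in the covering lemma (Devroye and Krzyżak (1989); Devroye, Györfi and Lugosi (1996), Theorem 10.1). Theorem 5 removes the square and shows that, for the Gaussian kernel and for windows, the resulting order cannot be improved.

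It also ranks the familiar rules. With a cubic window, $\tau=2^d$ and the exponent is of order $\varepsilon^22^{-d}$. With a Euclidean window, as in the moving window rule that goes back to Fix and Hodges (1951), the classical covering bound for spherical codes gives $\tau\ge c\sqrt d\,G_d$ (Wyner (1965)). That rule therefore falls short of the Gaussian rule by a factor of order at least $\sqrt d$. The exact size of this gap is a question about kissing numbers, which we leave open.
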